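# On Jacobian Sensing at the Noise Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy blackbox reveals its Jacobian only up to a limiting accuracy, however many times it is called. We show that this limit is reached after a number of calls linear in the dimension $d$ of the convex set that encodes prior knowledge. For every such set, every compact set of allowed perturbations, and adversarial noise of bounded average size in any norm, $k\ge C_0d$ calls come within a factor $1+O(\sqrt{(d+\log k)/k})$ of the best adaptive algorithm with an unlimited budget. This rate is sharp for budgets up to exponential in $d$. We also determine the limit, up to absolute constants, by a geometric formula. The main tool is a deterministic procedure that answers arbitrarily many adaptive calls from a few real ones.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ be a simulator, a physical device, or a node of a computation graph that has no gradient routine. Its Jacobian $J$ at a point $z_0$ is observed through difference quotients,
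$$y=\frac{f(z_0+\beta x)-f(z_0)}{\beta}=Jx+\eta .$$
Each direction $x$ costs one call. The error $\eta$ comes from curvature and inexact evaluation, so it may depend on $x$ and need not average out.

Choromanski and Sindhwani [1] studied the recovery of $J$ when it lies in a convex set $\mathcal C$ and its entries are bounded by $C$. Their Theorem 3.3 states that, if every call has noise $o(E)$, the `rainbow` algorithm attains Frobenius error $E$ with high probability from
$$O\Big(\min\Big\{d_{\rm int}\log^2\tfrac{C\sqrt{mn}}{E},\ m\rho\log^2\tfrac{C\sqrt{m\rho}}{E}\Big\}\Big)\tag{1}$$
calls. Here $d_{\rm int}$ is the doubling dimension of $\mathcal C$, and $\rho$ is an upper bound on the chromatic number of the column intersection graph of a known sparsity pattern.

The logarithms in (1) can by now be removed with standard sketching, since $O(d)$ Gaussian directions suffice for a $d$-dimensional linear family [2]. With exact products, smaller counts are known for sparse patterns [3, 4] and when the transpose is available [2]. These results leave open how accurate an estimate from noisy calls can be. Random sign directions and coloring can both miss the best accuracy by a polynomial factor (§4.1), and so can every method with a bounded number of rounds (§4.2). We therefore ask how many calls are needed to match *the best possible error for the prior at hand*.

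Filmus, Moran and Nesterova [5] asked this for $m=1$ and $\mathcal C=\mathbb R^d$, with a separate noise bound on each call, and found that exponentially many calls are needed. We assume less about the noise, namely a bound on its average size, and find that the answer is then linear for every convex prior.

The closest techniques come from sparsification. A sum of seminorms on $\mathbb R^d$ can be reduced to $d\,\mathrm{polylog}(d/\varepsilon)/\varepsilon^2$ terms [6], and to $O(d/\varepsilon^2)$ terms if each has rank one [7]. Such theorems shorten a list of directions that is known in advance. Active $\ell_1$ regression [8, 9, 10] uses random sampling to fit labels that are fixed in advance. In our problem the directions depend on earlier answers, and the noise can be concentrated on the calls that are actually made.

**Technical Preview, Contributions and Outline:**

- In §2: We define the *verification radius* $\omega$. It measures how well a Jacobian can be confirmed by someone who has already guessed it. For convex priors, the best error with unlimited calls lies between $\omega/4$ and $3\omega$.
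- In §3: We present `relay`, which runs any adaptive algorithm on $O((d+\log\frac1\varepsilon)/\varepsilon^2)$ real calls while raising its average noise by a factor of at most $1+\varepsilon$. This gives our main result, Theorem 3.2. In the setting of [1], $O(\min\{d_{\rm int},m\rho\})$ calls attain the optimal error up to an absolute constant, with no failure probability and under a weaker noise hypothesis.
- In §4: We prove that the gain in accuracy can be polynomial, that no fixed number of rounds suffices, and that the rate $\sqrt{d/k}$ is sharp.

Our results concern calls and accuracy. Unlike `rainbow`, the procedures below are not claimed to run in polynomial time.

**Notation:** An instance consists of:

- a compact convex set $\mathcal C\subset\mathbb R^{m\times n}$ whose affine hull has dimension $d\ge1$;
- a nonempty compact set $Q\subset\mathbb R^n$ of allowed directions;
- a norm $\|\cdot\|$ on $\mathbb R^m$ and a known noise level $\sigma>0$;
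- a seminorm $\mathcal L$ on matrices, called the loss. Examples are $\|A\|_F$ and, for backpropagating a vector $p$, $\|A^Tp\|_2$.

A $k$-call algorithm chooses $x_1,\dots,x_k\in Q$ adaptively and outputs $\widehat J$. The answers are *admissible* for $J$ if
$$\sum_{j=1}^k\|y_j-Jx_j\|\le k\sigma. \tag{2}$$
An algorithm that stops early is padded with calls whose answers it ignores.

Let $e_k(\sigma)$ be the infimum, over deterministic $k$-call algorithms, of the worst value of $\mathcal L(\widehat J-J)$ over $J\in\mathcal C$ and admissible answers. Define $e_k^{\rm ran}(\sigma)$ likewise for randomized algorithms. These must succeed with probability $4/5$ for each $J$ and each admissible adversary, who sees the directions but not the random seed. Put $e_\infty=\inf_ke_k$ and $e^{\rm ran}_\infty=\inf_ke^{\rm ran}_k$. Logarithms are natural.

## 2 The Link between Jacobian Estimation and Verification

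Suppose we have guessed that the Jacobian is $B$ and only wish to confirm it. We can then use a distribution $\nu$ of directions tailored to $B$. What remains uncertain is the set of matrices that agree with $B$ along $\nu$ up to the noise level.

**Definition 2.1** (verification radius). *With $\nu$ ranging over probability measures on $Q$,*
$$\omega(\sigma)=\sup_{B\in\mathcal C}\ \inf_\nu\ \sup\big\{\mathcal L(A-B):\ A\in\mathcal C,\ \mathbb E_{x\sim\nu}\|(A-B)x\|\le\sigma\big\}.$$

This is a modulus of continuity in the sense of optimal recovery [11], except that the design is chosen after $B$. For nonconvex sets, confirming a guess can be far easier than finding it. Convexity removes the difference.

**Lemma 2.2.** *Every instance satisfies $\frac14\omega(\sigma)\le e_\infty^{\rm ran}(\sigma)\le e_\infty(\sigma)\le3\omega(\sigma)$.*

The upper bound is attained as follows: test the current guess with its own verification design, update it by online gradient descent, and finally output the average guess. Testing the current guess goes back to sequential design [12] and to certificates in exact learning [13]. The proof is in the Appendix.

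This procedure may use a great many rounds and calls. We next reduce the number of calls to $O(d)$.

## 3 Sensing and Recovery with Few Real Calls

The algorithm `relay` stands between the blackbox and a *client*, which is an arbitrary adaptive algorithm making $K$ calls. It has three kinds of steps:

- `Seed`: Call $d$ well-spread directions several times each.
- `Repair`: Call any direction whose answer is still too uncertain.
- `Audit`: Invent the answers to a block of requests, then really call one direction from the block.

Several earlier ideas enter the design. Answering queries from a maintained hypothesis is familiar from private multiplicative weights [14], and coupling a virtual play to a real one is familiar from differential games [15]. The potential argument follows the barrier method [16]. Volumes of Minkowski differences were used to certify inequalities between norms by Reis and Rothvoss [7].

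### 3.1 The Noise Ledger and its Volume

Parametrize the affine hull of $\mathcal C$ as $J(a)=J_0+\sum_{i=1}^da_iB_i$. To a direction $x$ and an answer $y$ attach the seminorm
$$\ell_{x,y}(a,\tau)=\Big\|\sum_ia_iB_ix+\tau(J_0x-y)\Big\|\qquad\text{on }\mathbb R^d\times\mathbb R .$$
Thus $\ell_{x,y}(a,1)$ is the noise in $y$ if the Jacobian is $J(a)$. The seminorm $N_x(a)=\ell_{x,y}(a,0)$ does not depend on $y$.

We may assume that the $N_x$, $x\in Q$, have no common kernel. Otherwise restrict $a$ to a complement of that kernel, which lowers $d$ and loses none of the maps $x\mapsto J(a)x$ on $Q$. If no dimension remains, all exact answers are known without any call.

The state of `relay` is a *ledger* $h$, a difference of seminorms in which real answers are added and invented answers are subtracted. Call $h$ *positive* if $h(z)>0$ for all $z\ne0$. A positive ledger certifies, for all candidate Jacobians at once, that the invented noise is controlled by the real noise. Define
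$$W(h)=\{w:\langle w,z\rangle\le h(z)\text{ for all }z\}.$$
This compact convex set is symmetric, so it has positive volume exactly when $h$ is positive. If $h$ is a seminorm, it is the support function of $W(h)$.

Write $S_P$ for the surface area measure of a convex body $P$. For positive $h$, put
$$p_h(\ell)=\frac{1}{\operatorname{vol}W(h)}\int\ell\,dS_{W(h)},\qquad \pi_h(x)=\min_{y\in\mathbb R^m}p_h(\ell_{x,y}).$$
The minimum exists: the objective is continuous, and it is coercive in $y$ because $S_{W(h)}$ is not supported on $\{\tau=0\}$.

The number $p_h(\ell)$ is the first-order change in $\log\operatorname{vol}W(h)$ when $\ell$ is added. An invented answer can be chosen to cost exactly $\pi_h(x)$. A real answer earns at least $\pi_h(x)$, *whatever the adversary returns*. The algorithm rests on this asymmetry.

### 3.2 Choice of Initial Directions

As in optimal design [17], we begin by maximizing a volume. Let $Z_x=W(N_x)\subset\mathbb R^d$. Among probability measures $\nu$ on $Q$, choose one that maximizes the volume of $W(\int N_x\,d\nu)$. Call the resulting body $Z$ and its volume $v$. The maximum exists by weak compactness and continuity of volume, and $v>0$ because there is no common kernel.

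Define the linear functional
$$\operatorname{tr}(h)=\frac1{dv}\int h(a,0)\,dS_Z(a),\qquad t(x)=\operatorname{tr}(\ell_{x,y}).$$
The value $t(x)$ does not depend on $y$. Finally, choose $x_1^*,\dots,x_d^*\in Q$ to maximize $\operatorname{vol}(Z_{x_1^*}+\dots+Z_{x_d^*})$.

### 3.3 Answering the Client

Given a budget $k$ and $\varepsilon\in(0,1]$, set
$$R=\lceil108/\varepsilon\rceil,\qquad T=\lceil (k+1)/(1+\varepsilon)\rceil .$$
Each call of the client is replaced by $T$ identical *requests*, and the client receives the average of their $T$ answers. The resulting stream of $KT$ requests is cut into $T$ consecutive blocks of $K$ requests.

`Seed`. Call each $x_i^*$ exactly $R$ times. Set $h=\sigma|\tau|+\sum\ell_{x,y}$, summing over these calls.

Then perform the following two steps for each block.

`Repair`. While some $x\in Q$ has $\pi_h(x)>3/R$, call it, receive $y$, and add $\ell_{x,y}$ to $h$.

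`Audit`. Keep $h$ fixed during the block. Answer each request $q$, as it arrives, with a minimizer $\hat y$ of $p_h(\ell_{q,\hat y})$. Let $\bar\ell$ be the average of the block's $K$ seminorms $\ell_{q,\hat y}$. At the end of the block, choose a requested direction $x$ that maximizes $\pi_h(x)-t(x)/R$. Call it, receive $y$, and set
$$h\leftarrow h+\ell_{x,y}-\bar\ell .$$

### 3.4 Theoretical Guarantees

#### 3.4.1 Fidelity of the invented answers

**Theorem 3.1.** *Let $\varepsilon\in(0,1]$ and*
$$k\ge 900\,\frac{d+\log(k+1)}{\varepsilon^2}.\tag{3}$$
*Let $J$ lie in the affine hull of $\mathcal C$, and suppose that the real answers have total noise at most $k\sigma$ as long as at most $k$ calls have been made. Then, for every $K$ and every adaptive client, `relay` makes fewer than $k$ real calls. Its answers $\bar y_1,\dots,\bar y_K$ to the client's directions $q_1,\dots,q_K$ satisfy*
$$\frac1K\sum_{i=1}^K\|\bar y_i-Jq_i\|\le(1+\varepsilon)\sigma .$$

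The bound does not involve $K$, $m$, $n$, the norm, or the size of $\mathcal C$.

#### 3.4.2 Accuracy of Jacobian recovery

We can now state the main result.

**Theorem 3.2.** *For every instance and all $k$ and $\varepsilon\in(0,1]$ satisfying (3),*
$$e_k(\sigma)\le(1+\varepsilon)\,e_\infty(\sigma),\qquad e_k^{\rm ran}(\sigma)\le(1+\varepsilon)\,e^{\rm ran}_\infty(\sigma).$$
*In particular, there is an absolute constant $C_0$ such that, for all $k\ge C_0d$,*
$$\tfrac14\,\omega(\sigma)\le e^{\rm ran}_\infty(\sigma)\le e_k(\sigma)\le4\,\omega(\sigma).$$

So a deterministic algorithm with $O(d)$ calls is within an absolute constant of every randomized adaptive algorithm with any number of calls.

For the comparison with (1), we take the weak intersection graph of [1] to come from a known pattern containing the support of $J$. Two columns are adjacent when the pattern allows them a common row.

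**Corollary 3.3.** *Suppose that $J$ has entries bounded by $C$, lies in a convex set of doubling dimension $d_{\rm int}$, and is supported on a known pattern whose intersection graph has chromatic number at most $\rho$. Under (2), a deterministic algorithm with*
$$k=O(\min\{d_{\rm int},\,m\rho\})$$
*calls has Frobenius error within an absolute constant of the unlimited-budget optimum for this prior. If $Q\supseteq\{\pm1\}^n$, its error is at most $6\sigma$ for Euclidean noise and at most $6\sqrt m\,\sigma$ for $\ell_\infty$ noise.*

The factor $\sqrt m$ is unavoidable for $Q=[-1,1]^n$, since zero answers are admissible for both matrices $\pm\sigma\mathbf 1e_1^T$. For bounded directions, the hypothesis $\|\eta\|_\infty=o(E)$ of [1] must therefore be read with $m$ fixed or with the Euclidean norm. Under either reading, Corollary 3.3 gives error $o(E)$.

The proofs are in the Appendix.

## 4 Examples and Lower Bounds

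If zero answers are admissible for both $A$ and $-A$, then the error on one of them is at least $\mathcal L(A)$. We use this in §4.1 and §4.3.

**4.1. A polynomial gain on diagonal Jacobians:** Let $n=2^b$, and let $\mathcal C$ consist of the matrices $\operatorname{diag}(a)$ with $a\in[-1,1]^n$. Take the Euclidean unit ball for $Q$, $\ell_\infty$ noise, Frobenius loss and $\sigma\le n^{-1/2}$.

Coloring uses the direction $\mathbf 1/\sqrt n$, and random signs also have entries $\pm n^{-1/2}$. With any number of such directions, zero answers are admissible for $\pm\sigma\sqrt n\,I$. The error is then at least $n\sigma$.

In contrast, $\omega(\sigma)\le2(b+1)\sqrt n\,\sigma$. Choose $r$ uniformly from $\{1,2,4,\dots,n\}$, and let $x$ be the normalized indicator of a uniformly random set of size $n/r$. With probability at least $1/2$, this set meets the $r$ largest coordinates of a given vector $a$. Writing $a^*_r$ for the $r$-th largest magnitude,
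$$\mathbb E\|\operatorname{diag}(a)x\|_\infty\ge\frac1{2(b+1)}\sum_r a_r^*\sqrt{r/n}\ge\frac{\|a\|_2}{2(b+1)\sqrt n}.$$
Theorem 3.2 therefore gives error $O(\sigma\sqrt n\log n)$ from $O(n)$ calls.

Nearly that many calls are needed, although one suffices without noise. Run a deterministic $k$-call algorithm on zero answers. At least $n/2$ coordinates $i$ have $\sum_j(x_j)_i^2\le2k/n$. Put $a_i=\sigma\sqrt{n/(2k)}$ on these and $a_i=0$ elsewhere. Zero answers are admissible for $\pm\operatorname{diag}(a)$, so $e_k(\sigma)\ge n\sigma/(2\sqrt k)$.

**4.2. No fixed number of rounds suffices:** An $r$-round algorithm submits its directions in $r$ batches. Both `rainbow` and any sparsified fixed design have $r=1$.

**Proposition 4.1.** *For every $r$ and every integer $b\ge16(r+1)$ there is an instance with $d<b^{r+1}$, Euclidean noise and Frobenius loss such that $\omega(\sigma)=O_r(b^{-1/6})$. On this instance, no randomized $r$-round algorithm guarantees error below $1/\sqrt2$ with probability $4/5$, whatever its number of calls.*

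*Proof.* Take the complete $b$-ary tree of depth $H=r+1$. A unit flow assigns values $p_u\ge0$ to the nodes, with value $1$ at the root and each internal value equal to the sum over its children. Index rows by non-root nodes and columns by internal nodes. Put $J(p)_{w,\mathrm{parent}(w)}=p_w$ and set all other entries to zero. Let $\mathcal C$ be the set of these matrices, $Q$ the Euclidean unit ball, and $\sigma=4/\sqrt b$.

To verify $p$, set $\theta=(\sigma^2H)^{1/3}\le1$. Let $S$ be the set of internal nodes with $p_u\ge\theta$, so that $|S|\le H/\theta$. Use the single direction $\mathbf 1_S/\sqrt{|S|}$, and suppose that $J(p')$ agrees with $J(p)$ on it to within $\sigma$. Then
$$|p'_w-p_w|\le\sigma\sqrt{|S|}\le\theta$$
for every $w$ whose parent is in $S$. Every other non-root node descends from an internal node $u\notin S$ whose parent is in $S$. For that node, $p_u<\theta$ and $p'_u\le2\theta$. Hence $\|p'-p\|_\infty\le2\theta$. Since $\|p'-p\|_1\le2H$, we get $\omega(\sigma)\le2\sqrt{H\theta}=O_r(b^{-1/6})$.

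For the lower bound, let $p$ indicate a uniformly random root-to-leaf path $u_0,\dots,u_H$. In round $j$, answer $x$ by $\sum_{i=1}^jx_{u_{i-1}}e_{u_i}$. The noise is at most the norm of $x$ on the subtree rooted at $u_j$. The directions of round $j$ depend only on the seed and $u_1,\dots,u_{j-1}$, so this norm has conditional expectation at most $b^{-1/2}$. By Markov's inequality the answers are admissible with probability at least $3/4$. The adversary switches to exact answers if its budget would be exceeded.

The prescribed answers do not depend on $u_H$, and the $b$ possible last steps give matrices at mutual distance $\sqrt2$. So the error is below $1/\sqrt2$ with probability at most $1/4+1/b<4/5$. ∎

**4.3. Sharpness of the rate:** The next construction adapts the lower bound of Klein and Young [18] for sparse strategies in games.

**Proposition 4.2.** *There is $c>0$ such that, for all large $d$ and all $d\le k\le e^{d/50}$, some instance of dimension at most $d$, with $\ell_\infty$ noise and a suitable loss, has $e_\infty(1)\le1$ and $e_k(1)\ge1+c\sqrt{d/k}$.*

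*Proof.* Let $m=\lfloor e^{d/20}\rfloor$ and $n=k^2$. Hoeffding's inequality for random sign vectors gives unit vectors $u_1,\dots,u_m\in\mathbb R^d$ with $|\langle u_s,u_{s'}\rangle|\le1/2$ for $s\ne s'$.

We claim that there are signs $\xi_{sj}$, $s\le m$, $j\le n$, such that:

1. $\frac1n\sum_j\xi_{sj}\ge-\sqrt d/k$ for every $s$;
2. for every sequence $j_1,\dots,j_k$, some $s$ has $\frac1k\sum_i\xi_{sj_i}\le-c_1\sqrt{d/k}$, where $c_1\in(0,1)$ is absolute.

Choose the signs independently and uniformly. Property 1 fails with probability at most $me^{-d/2}$. For property 2 we use Montgomery-Smith's inequality [19]: for an absolute $c_0\ge1$, all $z\neq0$ and all $t>0$,
$$\Pr\Big[\sum_jz_j\xi_j\le-c_0^{-1}\inf_{z=z'+z''}\big(\|z'\|_1+t\|z''\|_2\big)\Big]\ge c_0^{-1}e^{-c_0t^2}.$$
If $z$ is a probability vector with at most $k$ nonzero entries and $t\le\sqrt k$, the infimum is at least $t/\sqrt k$. Take $t^2=d/(40c_0)$. Property 2 then fails with probability at most $n^k\exp(-me^{-d/40}/c_0)=o(1)$. This proves the claim.

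Let $J(a)_{sj}=(3+\xi_{sj})\langle u_s,a\rangle$ and $\mathcal C=\{J(a):\|a\|_2\le1\}$. Take $Q=\{e_1,\dots,e_n\}$ and $\mathcal L(A)=\frac1n\sum_j\|Ae_j\|_\infty$. Calling each column once and returning the answers shows that $e_\infty(1)\le1$.

Note that $\|J(u_s)e_j\|_\infty=3+\xi_{sj}$, because the other entries of that column have magnitude at most $2$. Run a deterministic $k$-call algorithm on zero answers, and take $s$ from property 2. These answers are admissible for $\pm J(u_s)/(3-c_1\sqrt{d/k})$. By property 1,
$$e_k(1)\ge\frac{3-\sqrt d/k}{3-c_1\sqrt{d/k}}\ge1+c\sqrt{d/k}.\qquad∎$$

## Appendix

### A.1 Proof of Lemma 2.2

*Lower bound.* Consider a randomized $K$-call algorithm with error $E$, and fix $B\in\mathcal C$. Run it on the exact answers $Bx$. Let $\nu$ be the law, over the seed, of a uniformly chosen one of its $K$ directions.

Let $A\in\mathcal C$ satisfy $\mathbb E_\nu\|(A-B)x\|\le\sigma$, and put $A'=(A+B)/2\in\mathcal C$. When the Jacobian is $A'$, let the adversary answer $Bx$ while its budget permits, and exactly afterwards. By Markov's inequality, with probability at least $1/2$ this run coincides with the exact run on $B$.

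Each run fails with probability at most $1/5$. So some output is within $E$ of both $A'$ and $B$, which gives $\mathcal L(A-B)\le4E$. Hence $\omega(\sigma)\le4E$.

*Upper bound.* Fix $\gamma>0$. For each $B$, choose $\nu_B$ for which the inner supremum in Definition 2.1 is at most $\omega+\gamma$. Shrinking $A$ towards $B$ inside $\mathcal C$ shows that
$$\mathcal L(A-B)\le(\omega+\gamma)\big(1+\sigma^{-1}\mathbb E_{\nu_B}\|(A-B)x\|\big)\qquad\text{for all }A\in\mathcal C.\tag{4}$$

The functions $x\mapsto\|(A-B)x\|$, for $A,B\in\mathcal C$, are uniformly bounded and uniformly Lipschitz on $Q$. Round $\nu_B$ to a finite net of $Q$ and then round its weights. This gives a list of $N$ directions whose averages match those of $\nu_B$ on all these functions to within $\gamma$. The number $N$ does not depend on $B$.

In round $i=1,\dots,U$, call the list belonging to the current guess $B_i\in\mathcal C$. Let $g_i(A)$ be the average of $\|Ax-y\|$ over these $N$ calls. The $g_i$ are convex, with a Lipschitz constant that does not depend on the answers. For any such sequence, projected online gradient descent [20] chooses the $B_i$ so that
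$$\sum_ig_i(B_i)\le\min_{A\in\mathcal C}\sum_ig_i(A)+O(\sqrt U).$$
Admissibility gives $\sum_ig_i(J)\le U\sigma$. So, for large $U$,
$$\frac1U\sum_i\mathbb E_{\nu_{B_i}}\|(J-B_i)x\|\le\frac1U\sum_i\big(g_i(J)+g_i(B_i)\big)+\gamma\le2\sigma+2\gamma .$$
By (4) and convexity of $\mathcal L$, the output $\frac1U\sum_iB_i$ has error at most $(\omega+\gamma)(3+2\gamma/\sigma)$. Let $\gamma\to0$. ∎

### A.2 Two Geometric Lemmas

We use the following classical facts [21, Chapters 5 and 7]. Let $P,G\subset\mathbb R^D$ be nonempty compact convex sets, with $P$ full-dimensional, and let $h_G$ be the support function of $G$.

- The volume of a nonnegative Minkowski combination is a polynomial in the weights. Its coefficients are the mixed volumes $V$, which are nonnegative, continuous, symmetric and multilinear.
- $D\,V(P,\dots,P,G)=\int h_G\,dS_P$. In particular,
$$\operatorname{vol}(P+G)\ge\operatorname{vol}P+\int h_G\,dS_P.\tag{5}$$
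- Minkowski's first inequality: $V(P,\dots,P,G)^D\ge(\operatorname{vol}P)^{D-1}\operatorname{vol}G$.
- The Brunn–Minkowski inequality: $\operatorname{vol}(\frac12P+\frac12G)\ge\sqrt{\operatorname{vol}P\cdot\operatorname{vol}G}$.

Write $F(h)=\log\operatorname{vol}W(h)$.

**Lemma A.1.** *Let $h$ be positive and let $\ell,\ell'$ be seminorms. Then*
$$F(h+\ell)\ge F(h)+\log(1+p_h(\ell)).$$
*If $p_h(\ell')<1/2$, then $h+\ell-\ell'$ is positive and*
$$F(h+\ell-\ell')\ge F(h)+\tfrac12\log(1+2p_h(\ell))+\tfrac12\log(1-2p_h(\ell')).$$

*Proof.* The first claim follows from $W(h+\ell)\supseteq W(h)+W(\ell)$ and (5).

For the second, let $P\ominus G=\{w:w+G\subseteq P\}$. When $0\in G$, we have the known erosion inequality (cf. [22])
$$\operatorname{vol}(P\ominus G)\ge\operatorname{vol}P-\int h_G\,dS_P.\tag{6}$$
We include its proof. Suppose first that $P$ is a polytope with facets $P_i$ and outer unit normals $u_i$. Fix $g_i\in G$ with $\langle g_i,u_i\rangle=h_G(u_i)$. For $w\in P\setminus(P\ominus G)$, take the largest $s\in[0,1)$ with $w+sG\subseteq P$. Some facet inequality is then tight, so $w+sg_i\in P_i$ for some $i$. Thus the prisms $P_i-[0,1]g_i$ cover $P\setminus(P\ominus G)$, and their volumes sum to $\int h_G\,dS_P$. For general $P$, approximate from inside by polytopes and use continuity of mixed volumes.

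Now take $P=W(h)$. Points of $P+2W(\ell)$ satisfy $\langle w,\cdot\rangle\le h+2\ell$. Points of $P\ominus2W(\ell')$ satisfy $\langle w,\cdot\rangle\le h-2\ell'$. Therefore
$$W(h+\ell-\ell')\supseteq\tfrac12\big(P+2W(\ell)\big)+\tfrac12\big(P\ominus2W(\ell')\big).$$
Apply Brunn–Minkowski, (5) and (6). The resulting volume is positive, so the ledger is positive. ∎

**Lemma A.2.** *The objects of §3.2 satisfy:*

1. *$t(x)\le1$ for all $x\in Q$;*
2. *$\operatorname{vol}(Z_{x_1^*}+\dots+Z_{x_d^*})\ge d!\,v$;*
3. *$\operatorname{vol}W(h)\le2h(a,1)\,v\operatorname{tr}(h)^d$ for every positive $h$ and every $a\in\mathbb R^d$.*

*Proof.* (1) For $s>0$, the body $(Z+sZ_x)/(1+s)$ competes in the maximization that defines $Z$. By (5), $v(1+sd\,t(x))\le v(1+s)^d$. Let $s\to0$.

(2) By multilinearity and continuity, $v=V(Z,\dots,Z)$ is the expectation of $V(Z_{x_1},\dots,Z_{x_d})$ for independent $x_i$ drawn from the maximizing measure. So some tuple has mixed volume at least $v$. That mixed volume occurs $d!$ times in the expansion of $\operatorname{vol}(\sum_iZ_{x_i})$, and the other terms are nonnegative.

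(3) Let $G$ be the projection of $W(h)$ onto the first $d$ coordinates. Its support function is at most $h(\cdot,0)$, so $V(Z,\dots,Z,G)\le v\operatorname{tr}(h)$. Minkowski's first inequality gives $\operatorname{vol}G\le v\operatorname{tr}(h)^d$. Every $(w,s)\in W(h)$ satisfies $|\langle w,a\rangle+s|\le h(a,1)$. Hence each fiber over $G$ has length at most $2h(a,1)$. ∎

### A.3 Proof of Theorem 3.1

Choose $a$ with $J(a)x=Jx$ for all $x\in Q$. We track the potential
$$\Psi(h)=F(h)-\operatorname{tr}(h)/R .$$

*Initial value.* `Seed` makes $Rd<k$ calls. Afterwards, $W(h)$ is the Minkowski sum of the bodies $W(\ell_{x,y})$ and a segment of length $2\sigma$ along the last coordinate. Its projection onto the first $d$ coordinates is $R\sum_iZ_{x_i^*}$. By Lemma A.2(2),
$$\operatorname{vol}W(h)\ge2\sigma R^dd!\,v\ge2\sigma v(Rd/e)^d .$$
So $h$ is positive. By Lemma A.2(1), $\operatorname{tr}(h)\le Rd$. The initial potential therefore satisfies
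$$\Psi_0\ge\log(2\sigma v)+d\log(Rd)-2d.$$

*Upper bound.* While at most $k$ calls have been made, $h(a,1)\le(k+1)\sigma$, because the subtracted terms are nonnegative. Also $d\log u-u/R\le d\log(Rd)-d$ for all $u>0$. For positive $h$, Lemma A.2(3) now gives
$$\Psi(h)-\Psi_0\le d+\log(k+1).\tag{7}$$

*Repair calls.* Whatever the answer $y$ is, $p_h(\ell_{x,y})\ge\pi_h(x)>3/R$. The ledger stays positive. By Lemmas A.1 and A.2(1), the potential increases by at least
$$\log(1+3/R)-1/R\ge1/R .$$

*Audit calls.* During a block, $\pi_h\le3/R\le1/4$ on $Q$. Let $\bar\pi$ and $\bar t$ be the averages of $\pi_h(q)$ and $t(q)$ over its requests. By linearity and the choice of the invented answers, $p_h(\bar\ell)=\bar\pi$ and $\operatorname{tr}(\bar\ell)=\bar t$. The real answer satisfies $p_h(\ell_{x,y})\ge\pi_h(x)$.

By Lemma A.1 the new ledger is positive. For $0\le u\le1/4$ we have $\frac12\log(1+2u)\ge u-u^2$ and $\frac12\log(1-2u)\ge-u-2u^2$. Hence the potential changes by at least
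$$\Big(\pi_h(x)-\frac{t(x)}R\Big)-\Big(\bar\pi-\frac{\bar t}R\Big)-\pi_h(x)^2-2\bar\pi^2\ \ge\ -\frac{27}{R^2}.$$
The last step uses that the first bracket is a maximum over the block and the second is the corresponding average.

*Number of calls.* Consider any moment after `Seed` at which at most $k$ calls have been made, $r$ of them repairs. At most $T$ of them are audits. By (7),
$$\frac rR-\frac{27T}{R^2}\le d+\log(k+1).$$
So the number of calls made is at most
$$Rd+r+T\le T+\frac{27T}R+R\big(2d+\log(k+1)\big).$$
We have $T\le(1-\varepsilon/2)k+2\le k$, $27/R\le\varepsilon/4$ and $R\le109/\varepsilon$. The count is therefore at most
$$k-\frac{\varepsilon k}4+2+\frac{218\,(d+\log(k+1))}{\varepsilon},$$
which is less than $k$ by (3). Calls are made one at a time, so the count never reaches $k$. In particular, every repair loop ends.

*Accuracy.* The final ledger is positive. Evaluating it at $(a,1)$ gives
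$$\frac1K\sum_{\text{all }KT\text{ requests}}\|\hat y-Jq\|\le(k+1)\sigma .$$
Each $\bar y_i$ is the average of $T$ answers to $q_i$. By convexity of the norm,
$$\frac1K\sum_{i=1}^K\|\bar y_i-Jq_i\|\le\frac{(k+1)\sigma}T\le(1+\varepsilon)\sigma.\qquad∎$$

### A.4 Proof of Theorem 3.2

First, $e_K(\lambda\sigma)\le\lambda e_K(\sigma)$ for every $K$ and $\lambda\ge1$. To see this, fix $B\in\mathcal C$ and replace each answer $y$ by $Bx+(y-Bx)/\lambda$. Answers admissible for $J$ at level $\lambda\sigma$ become admissible at level $\sigma$ for $B+(J-B)/\lambda$, which lies in $\mathcal C$ by convexity. Run an algorithm for level $\sigma$, and map its output $\widehat J$ to $B+\lambda(\widehat J-B)$. This multiplies its error by $\lambda$.

Now use any $K$-call algorithm for level $(1+\varepsilon)\sigma$ as the client of `relay`. By Theorem 3.1 it receives admissible answers. Hence
$$e_k(\sigma)\le e_K((1+\varepsilon)\sigma)\le(1+\varepsilon)e_K(\sigma).$$
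Take the infimum over $K$.

Both reductions are deterministic and use only the directions submitted so far. They turn an admissible adversary into an admissible adversary for the client, and so preserve its success probability. This proves the randomized inequality.

For the last assertion, take $\varepsilon=1/4$. Then (3) holds for all $k\ge C_0d$ with a suitable absolute $C_0$, and Lemma 2.2 gives $e_k(\sigma)\le\frac{15}4\omega(\sigma)$. The lower bound is in the same lemma. ∎

### A.5 Proof of Corollary 3.3

Let $\mathcal C$ be the closure of the set of matrices satisfying all three assumptions. It is compact and convex. If it is a single point, no call is needed. Otherwise let $d$ be its affine dimension.

A convex set of affine dimension $d'$ contains a $d'$-dimensional ball. By volume comparison, covering that ball by balls of half the radius takes at least $2^{d'}$ of them. Hence $d\le d_{\rm int}$.

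The allowed positions in a row form a clique of the intersection graph, so each row has at most $\rho$ of them. Hence $d\le m\rho$. Theorem 3.2 now gives the call count and the optimality claim.

Finally, let $\nu$ be uniform on $\{\pm1\}^n$. The Khintchine–Kahane inequality with its sharp constant [23] gives
$$\|A\|_F=(\mathbb E_\nu\|Ax\|_2^2)^{1/2}\le\sqrt2\,\mathbb E_\nu\|Ax\|_2 .$$
So $\omega(\sigma)\le\sqrt2\,\sigma$ for Euclidean noise and $\omega(\sigma)\le\sqrt{2m}\,\sigma$ for $\ell_\infty$ noise. Since $4\sqrt2<6$, the explicit bounds follow. ∎
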